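# Auction Dynamics with Volume Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacobs, Merkurjev and Esedoḡlu impose upper and lower volume bounds in the MBO scheme by running a forward auction and then a reverse auction. We give a short proof that, for feasible integer bounds, these auctions terminate and assign $n$ points to $N$ phases within $n\varepsilon$ of the optimal value, where $\varepsilon$ is the bidding increment. The proof needs one pair of inequalities for the reverse auction and saves a factor of $N$ in its number of bidding stages. It also shows that, from suitable initial prices, the forward auction solves the problem by itself. Two corrections to the original statements are necessary: the reverse auction must refresh its data after a price change, and the running times must account for initial prices that all have the same sign.

## 1 Introduction

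The MBO scheme [10] moves a network of interfaces by alternating convolution and thresholding. In the variational formulation of Esedoḡlu and Otto [6], thresholding optimizes a linear functional. When the volume of each phase is confined to an interval, this step becomes an assignment problem with upper and lower bounds.

Jacobs, Merkurjev and Esedoḡlu [8] solve this problem with two auctions. In the first, points compete for places in the phases and prices rise. In the second, phases compete for points and prices fall. The main theoretical result of their paper, Propositions 3.1 and 3.2, is that this procedure is correct and has pseudo-polynomial complexity.

Our aim is a simpler proof of that result, for the same two auctions. The central observation is that a phase with too few members cannot be very cheap. This is a pigeonhole statement about a single configuration, and it makes no reference to how the configuration was reached. It bounds the length of the reverse auction. It also shows that a forward auction started at low enough prices leaves the reverse auction nothing to do.

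Section 2 discusses earlier work, and Section 3 contains the algorithms and all of the proofs. Section 4 compares our statements with those of [8] and shows by example that the two corrections are needed. Section 5 concludes.

### Contributions

Under the standing assumptions of Section 3, we obtain the following.

- We prove correctness and complexity bounds for both auctions, in the corrected form described above. The case analysis for the reverse auction is replaced by the two inequalities in (5).
- We bound the number of stages of the reverse auction by a multiple of $nN$, where [8] has $nN^2$. Both bounds carry a further factor of price range divided by $\varepsilon$.
- We give initial prices for which the forward auction alone meets all of the constraints. Its running time for fixed $N$, $\varepsilon$ and coefficient range is $O(n\log n)$ when the upper bounds are at most $n$.

## 2 Previous Work

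The bidding rule, $\varepsilon$-complementary slackness, and the use of an unsold object to bound the other prices are due to Bertsekas [2]. Bertsekas and Castañón [3] treated groups of identical objects and proved exact optimality for integer data when $\varepsilon<1/N$. Reverse auctions, in which profits rise as prices fall, come from Bertsekas, Castañón and Tsaknakis [4]. We use all of these ideas. Counting the steps taken between two price changes is also standard in push-relabel methods [7].

The only earlier analysis known to us of the two auctions studied here is that of [8]. Its treatment of the reverse auction has three parts. Slackness is checked for two kinds of update and several kinds of people. Prices are bounded by arguing that a very cheap phase keeps its members for the rest of the run. Stages are counted through the number of times one person can switch phases. We replace these parts by (5), by Lemma 3.3, and by a set that can only shrink. For the forward auction, [8] refers to the argument for equality constraints. We give a direct count in the same spirit.

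The low initial prices in Theorem 3.5(b) are a form of the classical big-$M$ device. They are analogous to the fact that a forward auction started from zero prices solves the asymmetric assignment problem [4]. Krämer and Laux [9] solve the problem below exactly, in time $O(n\log n)$ for fixed $N$, with a different algorithm based on paths of exchanges. We do not claim to improve on their running time.

## 3 Auctions with Volume Bounds

Let $X$ be a set of $n\ge1$ people, and let there be $N\ge2$ phases. Person $x$ values phase $i$ at $a_i(x)\in\mathbb R$. The volume bounds are integers satisfying
$$0\le B_i\le U_i,\qquad U_i\ge 1,\qquad \sum_i B_i\le n\le\sum_i U_i .$$
A phase with $U_i=0$ can simply be deleted. We fix $\varepsilon>0$ and write
$$U=\max_i U_i,\qquad C=\max_{x,i,j}\big(a_i(x)-a_j(x)\big).$$
Running times count arithmetic operations and comparisons.

### 3.1 The assignment problem

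The problem to be solved is
$$\max_{u\ge0}\ \sum_{x,i}a_i(x)u_i(x)\quad\text{s.t.}\quad \sum_i u_i(x)=1,\qquad B_i\le\sum_x u_i(x)\le U_i. \tag{1}$$

A *matching* is a family $\Sigma=(\Sigma_1,\dots,\Sigma_N)$ of disjoint subsets of $X$. It is *complete* if these sets cover $X$. Each phase has a signed price $d_i\in\mathbb R$. The prices and incentives of [8] are its positive and negative parts.

A person $x\in\Sigma_i$ earns the *profit* $\pi(x)=a_i(x)-d_i$. The pair $(\Sigma,d)$ satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if
$$\pi(x)+\varepsilon\ \ge\ a_j(x)-d_j\qquad\text{for every matched $x$ and every $j$}. \tag{2}$$

The *capacity* of phase $i$ is $B_i$ when $d_i<0$ and $U_i$ when $d_i\ge0$. We call the phase

- *crowded* if $|\Sigma_i|$ exceeds its capacity;
- *short* if $|\Sigma_i|<B_i$, or if $|\Sigma_i|<U_i$ and $d_i>0$.

An *$\varepsilon$-equilibrium* is a complete $\varepsilon$-CS matching with no crowded or short phase. The last requirement says exactly that
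$$B_i\le|\Sigma_i|\le U_i,\qquad d_i>0\Rightarrow|\Sigma_i|=U_i,\qquad d_i<0\Rightarrow|\Sigma_i|=B_i. \tag{3}$$
In the language of [8], the matching is feasible and no phase is overpriced or over-incentivized. The following standard duality argument explains why this is the right target.

**Lemma 3.1.** *An $\varepsilon$-equilibrium solves (1) with error at most $n\varepsilon$. If the coefficients are integers and $\varepsilon<1/N$, it is optimal.*

*Proof.* Let $u$ be feasible, with volumes $V_i=\sum_xu_i(x)$. By (3), $d_iV_i\le d_i|\Sigma_i|$ for each $i$. Together with (2), this gives
$$\sum_{x,i}a_i(x)u_i(x)\le\sum_x\big(\pi(x)+\varepsilon\big)+\sum_i d_i|\Sigma_i|=\sum_i\sum_{x\in\Sigma_i}a_i(x)+n\varepsilon .$$

For the second claim, take an arc $i\to j$ for each $x\in\Sigma_i$ and $j\ne i$. Give it flow $u_j(x)$ and gain $a_j(x)-a_i(x)$, which is at most $d_j-d_i+\varepsilon$. The total gain of the flow is the value of $u$ minus that of $\Sigma$, and the net inflow at $j$ is $V_j-|\Sigma_j|$.

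Every nonnegative flow is a nonnegative combination of simple directed cycles and simple directed paths, each path leading from a node of net outflow to a node of net inflow [1, Theorem 3.5]. By (3), such a path starts at a price $\ge0$ and ends at a price $\le0$. Each path or cycle therefore has gain at most $N\varepsilon<1$. Its gain is an integer, so it is at most $0$. □

### 3.2 The upper bound auction

Given initial prices $d^0$, put
$$d_+=\max(0,d^0_1,\dots,d^0_N),\qquad d_-=\min_i d_i^0 .$$
The first auction is Algorithm 3 of [8]. It requires $d_i^0\ge0$ whenever $B_i=0$, since otherwise it could be asked to evict someone from an empty phase.

> **Algorithm 1: Upper Bound Auction**
>
> Start from $d=d^0$ and the empty matching. While some person $x$ is unmatched:
>
> 1. Choose $i$ maximizing $a_i(x)-d_i$, and record the bid
> $$b(x)=a_i(x)+\varepsilon-\max_{j\ne i}\big(a_j(x)-d_j\big).$$
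> 2. If phase $i$ is below capacity, add $x$ to $\Sigma_i$.
> 3. Otherwise, evict a member of $\Sigma_i$ with the lowest bid and add $x$. Let $m$ be the lowest bid now in $\Sigma_i$. Set $d_i=m$ if $|\Sigma_i|=U_i$, and $d_i=\min(m,0)$ if not.

**Proposition 3.2.** *Suppose that $d_i^0\ge0$ whenever $B_i=0$. Algorithm 1 returns a complete $\varepsilon$-CS matching with no crowded phase, in time*
$$O\Big(NU(N+\log U)\Big(1+\frac{C+d_+-d_-}{\varepsilon}\Big)\Big).$$

*Proof.* By induction, no phase is crowded, no price decreases, and $d_i\le b(z)$ for all $z\in\Sigma_i$. Indeed, a new bid is at least $d_i+\varepsilon$, so $m\ge d_i$ in step 3. The cutoff at $0$ is applied only when $d_i<0$, so the new price lies between the old price and $m$. Capacities therefore never decrease, and a phase grows only when it is below capacity.

For $z\in\Sigma_i$ and $j\ne i$ we have
$$\pi(z)+\varepsilon\ge a_i(z)-b(z)+\varepsilon\ge a_j(z)-d_j.$$
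The second inequality held when $z$ made the bid, and it persists as $d_j$ rises. This proves $\varepsilon$-CS.

No phase ever shrinks, so the rule in step 3 gives
$$|\Sigma_j|<B_j\ \Rightarrow\ d_j=d_j^0,\qquad |\Sigma_j|<U_j\ \Rightarrow\ d_j\le\max(d_j^0,0). \tag{4}$$
While someone is unmatched, some phase $j$ has fewer than $U_j$ members. A bidder who chooses $i$ then has $d_i\le d_j+C\le d_++C$. Thus every bid is made at a price in $[d_-,\,d_++C]$.

Fix $i$ and an integer $k$, and consider the period during which $d_i\in[k\varepsilon,(k+1)\varepsilon)$. Call a member of $\Sigma_i$ *firm* if its bid is at least $(k+1)\varepsilon$. Everyone who joins during this period is firm. Each bid for $i$ therefore increases the number of firm members, unless it evicts a firm member. In that event all members are firm, and the new price is at least $(k+1)\varepsilon$. This remains true with the cutoff, because $d_i<0$ forces $(k+1)\varepsilon\le0$. Hence the period contains at most $U_i+1$ bids for $i$.

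At most $2+(C+d_+-d_-)/\varepsilon$ values of $k$ occur. With a heap of bids for each phase, one bid costs $O(N+\log U)$. Summing over $i$ and $k$ proves the bound. □

### 3.3 The lower bound auction

It remains to deal with short phases. We begin with the observation announced in the introduction.

**Lemma 3.3.** *In a complete $\varepsilon$-CS matching with no crowded phase, every short phase $i$ has $d_i\ge-C-\varepsilon$.*

*Proof.* We may assume $d_i\le0$, so that $|\Sigma_i|<B_i$. Since $\sum_jB_j\le n$, some phase $j$ has more than $B_j$ members. It is not crowded, so $d_j\ge0$. Applying (2) to one of its members gives $d_i\ge d_j-C-\varepsilon$. □

The second auction is Algorithm 4 of [8]. That algorithm moves people one at a time, in increasing order of the gap $\Delta$ defined below. We group its moves into *turns*, each ending when the phase reaches its target size or resets its price to zero. The gaps are computed afresh in every turn (see Section 4.2), and the short phases may take turns in any order.

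> **Algorithm 2: Lower Bound Auction**
>
> Start from a complete matching and prices $d=d^0$. While some phase $i$ is short, give it a turn:
>
> 1. For each outsider $x\notin\Sigma_i$, compute $\Delta(x)=\pi(x)-\big(a_i(x)-d_i\big)$.
> 2. If $|\Sigma_i|<B_i$, let $r=B_i-|\Sigma_i|$ and call every outsider eligible. Otherwise, let $r=U_i-|\Sigma_i|$ and call $x$ eligible if $\Delta(x)+\varepsilon<d_i$.
> 3. If at least $r$ people are eligible, recruit the $r$ with the smallest gaps. Let $\delta$ be the largest of their gaps. Set $s=\delta+\varepsilon$ if $\delta\ge0$, and $s=0$ if $\delta<0$.
> 4. If fewer than $r$ people are eligible, recruit all of them and set $s=d_i$.
> 5. Move the recruits to $\Sigma_i$ and lower $d_i$ by $s$.

Always $r\ge1$. Since $B_i\le n$, step 4 can occur only when $|\Sigma_i|\ge B_i$, and then $d_i>0$. In particular, $s\ge0$.

**Proposition 3.4.** *Started from any complete $\varepsilon$-CS matching with prices $d^0$ and no crowded phase, Algorithm 2 returns an $\varepsilon$-equilibrium after at most*
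$$N(n+1)\Big(3+\frac{C+d_+}{\varepsilon}\Big)$$
*turns. Each turn takes time $O(n+N)$.*

*Proof.* In a turn of phase $i$,
$$\Delta(x)<s\ \text{ for every recruit }x,\qquad \Delta(y)\ge s-\varepsilon\ \text{ for every }y\text{ left outside}. \tag{5}$$
If $s>0$, this holds because $s-\varepsilon$ separates the gaps of the recruits from the other gaps. If $s=0$, the first inequality follows from $\delta<0$ and the second is $\varepsilon$-CS.

Old members of $\Sigma_i$ gain $s$, a recruit gains $s-\Delta(x)>0$, and everyone else is unaffected. So *no profit decreases*. Since only $d_i$ changes, (2) needs to be checked only for $j=i$ and a person $y$ left outside. There it is the second inequality of (5).

No phase becomes crowded. Phase $i$ ends its turn with exactly $B_i$ members, or with at most $U_i$ members and $d_i\ge0$. The other phases keep their prices and can only lose members. Thus Lemma 3.3 applies throughout, and every turn starts at a price in $[-C-\varepsilon,\,d_+]$.

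Fix $i$ and an integer $k$, and consider the period during which $d_i\in(k\varepsilon,(k+1)\varepsilon]$. A turn of $i$ with $s>0$ ends the period, since it lowers $d_i$ by at least $\varepsilon$ or takes it from a positive value to $0$. So $d_i$ is constant during the period. As profits never decrease, the set
$$E=\{x:\ \pi(x)<a_i(x)-d_i\}$$
gains no elements. By (5), a turn of $i$ with $s=0$ recruits at least one person from $E$, who thereby leaves $E$. Hence the period contains at most $n+1$ turns of $i$.

At most $3+(C+d_+)/\varepsilon$ values of $k$ occur, which gives the bound. When the algorithm stops, no phase is short. Finally, a short phase is found in time $O(N)$, and the $r$ smallest of at most $n$ numbers can be selected in time $O(n)$ [5]. □

### 3.4 Solving the problem with two auctions or one

**Theorem 3.5.** *Under the standing assumptions of this section, each of the following procedures returns an $\varepsilon$-equilibrium. Each therefore solves (1) with error at most $n\varepsilon$, and solves it exactly if the coefficients are integers and $\varepsilon<1/N$.*

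*(a) Run Algorithm 1 from any prices with $d_i^0\ge0$ whenever $B_i=0$, and run Algorithm 2 on its output. The running times are those of Propositions 3.2 and 3.4, each in terms of that algorithm's own initial prices.*

*(b) Run Algorithm 1 alone, with $d_i^0=-C-2\varepsilon$ if $B_i>0$ and $d_i^0=0$ if $B_i=0$. The running time is $O\big(NU(N+\log U)(1+C/\varepsilon)\big)$.*

*Proof.* By Lemma 3.1, it suffices to produce an $\varepsilon$-equilibrium. Part (a) is the combination of the two propositions.

For (b), Proposition 3.2 gives the running time and everything else except the absence of short phases. Since $d^0\le0$, (4) shows that a phase with a positive price has $U_i$ members. A short phase would thus have $|\Sigma_i|<B_i$. By (4) again, its price would still be $-C-2\varepsilon$, contrary to Lemma 3.3. □

Part (b) uses neither Algorithm 2 nor Proposition 3.4.

## 4 Comparison with the Original Statements

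### 4.1 The running times

The bounds stated in [8] for the two auctions are
$$O\big(NU(\log U+N)(C'+G)/\varepsilon\big)\qquad\text{and}\qquad O\big(n^2N^2(C'+G)/\varepsilon\big),$$
where $C'=\max_{x,i}a_i(x)$ and $G=\max_id_i^0-\min_id_i^0$. These bounds tacitly take the coefficients to be nonnegative, so that $C\le C'$. They also tacitly take the ratio $(C'+G)/\varepsilon$ to be at least one.

We have $d_+-d_-=G$ unless every $d_i^0$ is negative, and $d_+\le G$ unless every $d_i^0$ is positive. Outside these two cases, Propositions 3.2 and 3.4 give the respective bounds of [8]. The second is improved, with $nN(n+N)$ in place of $n^2N^2$.

In the two exceptional cases our propositions still apply, but the bounds in terms of $G$ are false in general. Take $N=2$, $n=3$, $B=(1,1)$, $U_1=U_2=2$ and $a\equiv1$, and let $M$ be large.

- **Algorithm 1 with $d^0=(-M,-M)$.** Each bid equals $\varepsilon$ plus the price of the other phase. The largest of all prices and bids thus rises by at most $\varepsilon$ per bid. Some phase must reach price $0$ before it can hold two people, so at least $M/\varepsilon$ bids are needed.
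- **Algorithm 2 with $d^0=(M,M)$.** Start with phases of sizes two and one, which is a possible output of Algorithm 1. A price cut never takes a phase more than $\varepsilon$ below the price of the other phase. The phase that ends with one member must have price at most $0$, so at least $M/\varepsilon$ turns are needed.

In both examples $G=0$ and $C'=1$, whatever the value of $M$.

### 4.2 Refreshing the gaps

In the pseudocode of [8], a phase may reach $B_i$ members, cut its price, and then continue toward $U_i$ members using gaps computed before the cut. The proof in [8] treats these as separate updates with current gaps, and Algorithm 2 follows that reading.

The literal reading fails. Take $N=n=2$, $B=(1,0)$, $U_1=U_2=2$, $\varepsilon=1$, $a_1\equiv5$, $a_2\equiv0$ and $d^0=(10,0)$. The forward auction puts both people in phase 2 and leaves the prices unchanged. Phase 1 finds both gaps equal to $5$, recruits one person, and lowers its price to $4$. With the old gap, the test $5+1\ge4$ then resets that price to $0$, and the algorithm stops. The resulting value is $5$ while the optimum is $10$, an error larger than $n\varepsilon=2$. With the refreshed gap, which is $-1$, the second person is recruited and the result is optimal.

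## 5 Conclusion

The analysis of the two auctions rests on a few elementary facts. Prices rise in the forward auction, profits rise in the reverse auction, and each phase acts a bounded number of times while its price stays in one interval of length $\varepsilon$. A pigeonhole argument confines the prices at which it can act. The same argument shows that low initial prices make the reverse auction unnecessary. The reverse auction remains useful for $\varepsilon$-scaling, where the initial prices are inherited from the previous run and are not chosen freely.
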